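# Comparing Non-identical Group Testing Problems by Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## 1 Stochastic Dominance of Priors

**Definition 1.1** (Dominance on a Scale). *Under a prior $\mathbf p\in(0,1)^n$, item $i$ belongs to the defective set $D$ with probability $p_i$, independently of the others. A scale is a continuous, strictly increasing $\psi:(0,1)\to\mathbb R$. With both priors sorted in increasing order, $\mathbf p$ dominates $\mathbf p'$ on the scale $\psi$ if*

$$\sum_{i=1}^{l}\psi(p_i)\ \ge\ \sum_{i=1}^{l}\psi(p'_i)\qquad\text{for } l=1,\dots,n. \tag{1}$$

Thus $\mathbf p'$ is smaller than $\mathbf p$, or more spread out, or both. Three scales will matter:

$$\text{the probability } p,\qquad \text{the hazard } \lambda=-\ln(1-p),\qquad \text{the odds } r=\frac{p}{1-p}.$$

A test is a set of items, and is positive when it meets $D$. An algorithm $A$ is a decision tree of tests, and $T_A(D)$ counts the tests on the path of $D$. The algorithm is *exact* if it always identifies $D$. Write $M(\mathbf p)$ for the least value of $\mathbb E\,T_A(D)$ over exact algorithms. Primed symbols such as $D'$ and $r'_i$ refer to $\mathbf p'$.

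**Definition 1.2** (Hardness). *For a class of algorithms, $\mathbf p$ is at least as hard as $\mathbf p'$ if every $A$ in the class can be matched by a random member $A'$ of the class, chosen independently of $D'$, with*

$$\mathbb P\big(T_{A'}(D')\le t\big)\ \ge\ \mathbb P\big(T_A(D)\le t\big)\qquad\text{for all } t. \tag{2}$$

The notes [1] use a partial-sum order like (1) within a single Huffman search. They control unequal probabilities by a separate bounded ratio condition, as does [2]. We ask whether the order compares whole problems: **if one prior dominates another, does it need more tests?** The answer depends on the scale.

**Theorem 1.1** (Odds). *Let $\mathbf p$ dominate $\mathbf p'$ on the odds scale. Then $\mathbf p$ is at least as hard as $\mathbf p'$ for exact algorithms, so $M(\mathbf p')\le M(\mathbf p)$. If also every $p_i\le 1/2$, then for each $t$ the best probability of recovering the defective set with $t$ tests, errors being allowed, is at least as large under $\mathbf p'$ as under $\mathbf p$.*

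For nested algorithms (Definition 3.1) we find every scale that works.

**Theorem 1.2** (Hazards). *Dominance on the scale $\psi$ implies hardness for nested algorithms, for all $n$, if and only if $\lambda\circ\psi^{-1}$ is concave. This concavity is also necessary for the class of all exact algorithms.*

On the most obvious scale the comparison fails even in expectation, though not by much.

**Theorem 1.3** (Probabilities).

*(a) There are priors with $\sum p_i=\sum p'_i$ such that $\mathbf p$ dominates $\mathbf p'$ on the probability scale and $M(\mathbf p')>M(\mathbf p)$.*

*(b) If $\mathbf p$ dominates $\mathbf p'$ on the probability scale, $K=\sum p_i'$ and $\rho=\max p'_i$, then*

$$M(\mathbf p')-M(\mathbf p)\ \le\ 1+\sqrt{K\rho}\,\big(22+4\log_2(1/\rho)\big)\ \le\ 1+22\sqrt K. \tag{3}$$

So $M$ is Schur-concave in the odds. Unlike the entropy of $D$, it is not Schur-concave in the probabilities.

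The closest earlier result is that of Yao and Hwang [3], who used randomised algorithms to prove that $M(p,\dots,p)$ is nondecreasing in $p$. Hwang and Papastavridis [4] extended this to more general costs. The theorems above also cover changes in which some probabilities rise while others fall. Comparing such priors through entropy bounds like those of [2, 5] leaves an error of order at least $K$. Optimal algorithms are not known in general, even among nested ones (see [6]), and our comparisons do not require them.

Majorization of probabilities, of their logarithms and of odds is a classical way to compare the *number* of defectives [7, 8, 9]. Those results do not give (2), because $T_A(D)$ need not be a function of $|D|$ or be monotone in $D$. We start with two standard facts about majorization [10].

**Lemma 1.1.** *Let $\mathbf p$ dominate $\mathbf p'$ on the scale $\psi$.*

*(a) It also dominates on any scale $g\circ\psi$ with $g$ concave. In particular, dominance of odds implies dominance of hazards, which implies dominance of probabilities.*

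*(b) Up to relabelling, $\mathbf p$ is obtained from $\mathbf p'$ by finitely many transfers, followed by raising some coordinates. A transfer replaces two coordinates by two values lying between them, keeping their sum on the scale $\psi$.*

*Proof.* Put $a_i=\psi(p_i)$ and $b_i=\psi(p'_i)$, both increasing in $i$. For (a), $g(a_i)-g(b_i)\ge g'_+(a_i)(a_i-b_i)$. The slopes are nonnegative and nonincreasing, so summation by parts gives (1).

For (b), choose $\theta$ so that the numbers $u_i=\min(a_i,\theta)$ sum to $\sum b_i$. The partial sums of $u_i-b_i$ are nonnegative while $a_i\le\theta$. From there on they are concave in the index, and they end at $0$. Hence $\mathbf b$ majorizes $\mathbf u$. By the lemma of Hardy, Littlewood and Pólya [10, Lemma 2.B.1], finitely many transfers take $\mathbf b$ to $\mathbf u$. Finally $\mathbf u\le\mathbf a$. □

## 2 Adaptive Searching

A test on the path of $D$ is *private* to $i$ if it meets $D$ in exactly $\{i\}$. A negative test *clears* its members.

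**Lemma 2.1.** *On the path of $D$ in an exact algorithm, every $i\in D$ has a private test and every $i\notin D$ is cleared.*

*Proof.* Otherwise changing the status of $i$ would leave the path unchanged. □

Private tests let us trade extra defectives for individual tests. Arguments of this kind are classical (see [3, 11]), and we claim no novelty for the next step.

> **Algorithm 1:** The algorithm $A^S$
>
> **Data:** An algorithm $A$ and a set $S$ of items
>
> **Result:** An estimate of $D$
>
> 1. Test each item of $S$ individually.
> 2. Run $A$, skipping every test that meets $S$ and recording it as positive.
> 3. Report the results of step 1 on $S$, and the output of $A$ elsewhere.

**Lemma 2.2.** *If $A$ is exact then so is $A^S$, and $T_{A^S}(D)\le T_A(D\cup S)$ for all $D$.*

*Proof.* Step 2 follows the path of $D\cup S$. This path has a private test for each item of $S$, and these $|S|$ tests are skipped. □

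It remains to decide when one prior can be turned into another by relabelling and adding defectives, without looking at the defective set.

**Lemma 2.3** (Coupling). *The prior $\mathbf p$ dominates $\mathbf p'$ on the odds scale if and only if there are a random permutation $\pi$ and a random set $S$, jointly independent of $D'$, such that $\pi(D')\cup S$ has the law of $D$.*

*Proof.* Maps of this form are closed under composition. For the forward direction it is therefore enough to treat the two moves of Lemma 1.1(b). To raise $p'_i$ to $p_i$, take $S=\{i\}$ with probability $(p_i-p'_i)/(1-p'_i)$, and $S=\emptyset$ otherwise.

Now consider a transfer between items $x$ and $y$. We have $r_x+r_y=r'_x+r'_y$ and $r_xr_y\ge r'_xr'_y$, so

$$Z'=(1+r'_x)(1+r'_y)\ \le\ (1+r_x)(1+r_y)=Z.$$

Choose $\theta\in[0,1]$ with $r_x=(1-\theta)r'_x+\theta r'_y$, and swap the two items with probability $\theta$. The defectives among them now form the sets $\emptyset,\{x\},\{y\}$ with probabilities $(1,r_x,r_y)/Z'$. Independently, take $S=\emptyset$ with probability $Z'/Z$ and $S=\{x,y\}$ otherwise. The three probabilities become $(1,r_x,r_y)/Z$, as required.

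Conversely, suppose that $(\pi,S)$ exists. Then $\mathbb P(D=\emptyset)=\mathbb P(S=\emptyset)\,\mathbb P(D'=\emptyset)>0$, and

$$\mathbb P(D=\{i\})\ \ge\ \sum_j \mathbb P(S=\emptyset,\ \pi(j)=i)\ \mathbb P(D'=\{j\}).$$

Dividing gives $r_i\ge\sum_j\Pi_{ij}r'_j$, where $\Pi_{ij}=\mathbb P(\pi(j)=i\mid S=\emptyset)$ is doubly stochastic. So any $l$ of the $r_i$ sum to at least the sum of the $l$ smallest $r'_j$. □

*Proof of Theorem 1.1.* Draw $(\pi,S)$ from Lemma 2.3, relabel the items by $\pi$, and run $A^S$. This takes at most $T_A(\pi(D')\cup S)$ tests, a quantity with the law of $T_A(D)$.

Now let $A$ use at most $t$ tests and possibly err, and let every $p_i\le1/2$. Removing an item from a set cannot lower its probability under $\mathbf p$. We may therefore assume that each reachable leaf outputs an inclusion-minimal set among those reaching it.

Whenever $A$ is right on a set, each member of that set then has a private test. So if $A$ is right on $\pi(D')\cup S$, then $A^S$ is right on $\pi(D')$ within $t$ tests. Stopping $A^S$ after $t$ tests proves the second claim. □

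## 3 Nested Searching

**Definition 3.1** (Nested Algorithm, after [12]). *The unclassified items consist of a contaminated set $C$, initially empty, and the free items.*

- *If $C$ is empty, a nonempty set of free items is tested. Otherwise a nonempty proper subset of $C$ is tested.*
- *The items of a negative test are classified and removed.*
- *A positive test becomes the new $C$, and the rest of the old $C$ becomes free.*
- *Whenever $|C|=1$, its item is declared defective and $C$ becomes empty.*

Nested algorithms are exact. The repeated Huffman and Shannon–Fano searches of [1, 2] are nested once cleared items are dropped.

**Lemma 3.1.** *If $A$ is nested then so is $A^S$.*

*Proof.* Step 1 is nested. During step 2, induction on the tests shows that $A$ and $A^S$ have classified the same items outside $S$. It also shows that the contaminated set of $A^S$ equals that of $A$ when the latter misses $S$, and is empty otherwise. Every test performed is thus permitted. □

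Consider a transfer between $x$ and $y$ on the hazard scale. Since $r=e^\lambda-1$ is convex in $\lambda$,

$$Z=(1+r_x)(1+r_y)=(1+r'_x)(1+r'_y),\qquad s:=r'_x+r'_y\ \ge\ r_x+r_y. \tag{4}$$

The chance that neither item is defective is already correct, so we cannot add defectives in advance. We will add one only after the other has been found.

Treat $x$ and $y$ as labels that can be moved between the two real items. For a label $f$, write $\bar f$ for the other one. A state of $A$ is *level* if both labels are free or both lie in $C$.

> **Algorithm 2:** Simulating a transfer
>
> **Data:** A nested algorithm $A$, and priors $\mathbf p',\mathbf p$ related by the transfer (4)
>
> **Result:** The defective set $D'$
>
> Run $A$ with the following two changes, using fresh randomness each time.
>
> 1. **If** $A$ is in a level state and its next test contains $f$ but not $\bar f$, **then** first reassign the labels at random, so that the expected odds under $\mathbf p'$ of the item labelled $\bar f$ equal $r_{\bar f}$.
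> 2. **If** $A$ declares $f$ defective while $\bar f$ is free, **then** with probability $1-r_f/(s-r_{\bar f})$ apply Algorithm 1, with $S=\{\bar f\}$, to the remainder of $A$.

Step 1 is possible because $r_{\bar f}$ lies between $r'_x$ and $r'_y$. The probability in step 2 lies in $[0,1]$ by (4).

**Lemma 3.2.** *Algorithm 2 is nested and satisfies (2).*

*Proof.* Exchanging labels in a level state changes neither the real contaminated set nor the real free set. Together with Lemma 3.1, this shows that the algorithm is nested.

Condition on the set $\omega$ of defectives among the other items, which has the same law under both priors. For $X\subseteq\{x,y\}$, put $\tau_X=T_A(\omega\cup X)$. If neither real item is defective, Algorithm 2 uses $\tau_\emptyset$ tests. If both are, it uses at most $\tau_{xy}$ by Lemma 2.2.

For the remaining case, let $\Gamma$ be the path of $\omega\cup\{x,y\}$ in $A$. Let $f$ be the first label declared defective on $\Gamma$, and $\nu$ the last level state before that declaration. Both depend only on $\omega$.

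The path $\Gamma$ can leave a level state only through a test containing exactly one label. That label then stays in $C$, and the other stays free, until the former is declared defective or freed. Call this stretch an *episode*. The episode beginning at $\nu$ ends with the declaration of $f$, so the test at $\nu$ contains $f$ and not $\bar f$.

Every earlier episode ends with a positive test $Q$ containing neither label. This $Q$ meets $\omega$, and it lies inside every test of that episode which contains a label. Hence all tests before $\nu$ that contain exactly one label meet $\omega$. It follows that a run with exactly one defective real item reaches $\nu$, however the labels were drawn. At $\nu$ they are drawn afresh, and there are two cases.

*The defective item is labelled $\bar f$.* Some test of the final episode contains $f$ and misses $\omega$. For instance the last positive test does, since its other members are later cleared. Our run follows $\Gamma$ up to the first such test, which is negative and clears $f$. Neither change in Algorithm 2 applies again. The whole run is thus the path of $\omega\cup\{\bar f\}$, and costs $\tau_{\bar f}$.

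*The defective item is labelled $f$.* The run follows $\Gamma$ until $f$ is declared defective. It costs $\tau_f$ if step 2 does not switch to Algorithm 1, and at most $\tau_{xy}$ if it does.

Given $\omega$, these cases have probabilities $r_{\bar f}/Z$ and $(s-r_{\bar f})/Z$. The second case without a switch has probability $r_f/Z$. So the cost is bounded by a variable taking the values $\tau_\emptyset,\tau_x,\tau_y$ with probabilities $(1,r_x,r_y)/Z$, and $\tau_{xy}$ otherwise. This is the law of $T_A(D)$ given $\omega$. □

*Proof of Theorem 1.2.* If $\lambda\circ\psi^{-1}$ is concave, Lemma 1.1 reduces the claim to transfers on the hazard scale and to raising a coordinate, because hardness is transitive. Lemma 3.2 covers transfers. Raising a coordinate is covered by the proof of Theorem 1.1 and Lemma 3.1.

For the converse, take $a,b\in(0,1)$ and define $p$ by $2\psi(p)=\psi(a)+\psi(b)$. Then $(p,p)$ dominates $(a,b)$. Under $(p,p)$, a nested algorithm that starts by testing both items stops after one test with probability $(1-p)^2$.

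By Lemma 2.1, an exact algorithm on two items can stop within one test only if neither is defective. So (2) forces $(1-a)(1-b)\ge(1-p)^2$, that is, $\lambda(a)+\lambda(b)\le2\lambda(p)$. The continuous function $\lambda\circ\psi^{-1}$ is therefore midpoint concave, and hence concave. □

## 4 Counting the Expected Number of Tests

### 4.1 A spread that costs tests

Take a set $H$ of $d=50000$ items, each defective with probability $1-100\varepsilon$. Add a set $G=\{1,\dots,6\}$, in which item $g$ is defective with probability $w_g\varepsilon$. The weights are

$$(21,21,20,20,4,4)\ \text{ for }\mathbf p,\qquad (22,20,20,20,4,4)\ \text{ for }\mathbf p'. \tag{5}$$

Both lists sum to $90$, and $\mathbf p$ dominates $\mathbf p'$ on the probability scale. The sum $W=\sum_{g<g'}w_gw_{g'}$ equals $3193$ for $\mathbf p$ and $3192$ for $\mathbf p'$.

The idea is that an optimal algorithm must add all of $G$ to its first test of each item of $H$. A defective in $G$ then spoils $d$ tests, and spreading the weights makes that event slightly more likely. We first need a fact about codes which, with the two symbols exchanged, are the "1"-ended codes of Berger and Yeung [13].

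**Lemma 4.1.** *Let $(z_g)_{g\in G}$ be a binary prefix code whose words all end in $0$. For either list in (5), $\sum_g w_g|z_g|\ge236$. Equality requires the words to be*

$$00,\ 010,\ 0110,\qquad 10,\ 110,\ 1110, \tag{6}$$

*with the two longest given to the items of weight $4$.*

*Proof.* Padding with zeros shows that at most $2^{l-1}$ words have length at most $l$.

If $0$ is a word, the other five begin with $1$, and at most $2^{l-2}$ of them have length at most $l$. The sorted lengths are then at least $(1,2,3,4,4,5)$, which costs at least $238$.

Otherwise the sorted lengths are at least $(2,2,3,3,4,4)$, which costs at least $236$. Equality forces these lengths, with length $4$ going to weight $4$. Taking the words in order of length then forces (6). □

*Proof of Theorem 1.3(a).* Describe a defective set by the items in which it differs from $H$. Thus $T(\emptyset)$ is the cost on $H$, and for $g\in G$ and $h\in H$, $T(gh)$ is the cost on $(H\setminus\{h\})\cup\{g\}$. Name paths in the same way, and put $w_h=100$. For a fixed algorithm, $\mathbb ET=c_0+c_1\varepsilon+c_2\varepsilon^2+O(\varepsilon^3)$, where $c_0=T(\emptyset)$ and

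$$c_1=\sum_i w_i\big[T(i)-T(\emptyset)\big],\qquad c_2=\sum_{i<j}w_iw_j\big[T(ij)-T(i)-T(j)+T(\emptyset)\big]. \tag{7}$$

Only finitely many algorithms avoid tests whose outcome is already determined. For small $\varepsilon$, an optimal one therefore minimises $(c_0,c_1,c_2)$ lexicographically.

**Step 1: an algorithm.** Test $\{h\}\cup G$ for each $h\in H$ in turn. If one of these is negative, test the remaining items of $H$ individually and stop. Otherwise test $G$, and stop if it is negative.

If $G$ is positive, test $\{1,3,5\}$. Select that triple if the result is positive, and $\{2,4,6\}$ if not. For $g$ in the selected triple, in increasing order, test $G\setminus\{g\}$ until a result is negative. If none is, test the six items individually. Finally, test the items of $H$ individually.

This algorithm is exact, and its six searches for a single defective in $G$ spell the words (6), with $1$ for positive. It has $c_0=d+1$ and $c_1=-100d+90d+236=236-10d$.

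**Step 2: these two values are optimal.** By Lemma 2.1, $c_0\ge d+1$. If equality holds, the path of $\emptyset$ consists of the test $G$ and one test $\{h\}\cup S_h$, with $S_h\subseteq G$, for each $h$. Call $h$ *early* if its test precedes $G$ and $S_h=G$. Let $N$ be the number of early items.

On the path of $h$, the test of $h$ is negative, and there are $d-1$ private tests. So $T(h)\ge d$. Unless $h$ is early there is a second negative test, and $T(h)\ge d+1$.

The path of $g$ reaches the test $G$, which is positive. Call a later test *pure* if it misses $H$, and *mixed* otherwise. Let $z_g$ list the outcomes of the pure tests on this path, up to the last negative one.

Mixed tests are positive for every $g$, so the paths of $g$ and $g'$ agree until a pure test separates them. This happens no later than the test that clears $g'$ on the path of $g$, and likewise with the roles reversed. The words $z_g$ therefore form a code as in Lemma 4.1.

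The tests of the early items contain $g$, so $d$ further private tests are needed for $H$. Hence $T(g)\ge N+1+|z_g|+d$, and

$$c_1\ \ge\ -100N+90N+236\ \ge\ 236-10d.$$

From now on assume equality in $c_0$ and $c_1$. Then every $h$ is early, $T(h)=d$, and the words are (6). After the test $G$, the path of $g$ has exactly $|z_g|$ pure tests and one mixed test $X_{g,h}$ for each $h$. This test contains $h$, but neither $g$ nor any other item of $H$.

**Step 3: the second coefficient.** Suppose that $h$ is tested before $h'$ on the path of $\emptyset$. The path of $h$ consists of one negative test and $d-1$ private tests. The path of $hh'$ follows it up to the test private to $h'$, and there gets a second negative result. It also needs $d-2$ private tests, so $T(hh')\ge d$.

For $X$ meeting $G$, put $\sigma(X)=T(X)-(2d+1)$, so that $\sigma(g)=|z_g|\in\{2,3,4\}$. With $B=10^4\binom d2+9000d$, formula (7) gives

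$$c_2\ \ge\ B-dW-\sum_{g<g'}w_gw_{g'}\big[\sigma(g)+\sigma(g')\big]+R, \tag{8}$$

$$R=100\sum_{h,g}w_g\big[\sigma(gh)-\sigma(g)\big]+\sum_{g<g'}w_gw_{g'}\,\sigma(gg'). \tag{9}$$

The algorithm of Step 1 has equality in (8), with $\sigma(gh)=\sigma(g)$ and $\sigma(gg')\le10$. It therefore has $c_2\le B-dW+6W$.

Step 4 shows that $R\ge0$ for every algorithm under consideration, so that $c_2\ge B-dW-8W$. Consequently

$$M(\mathbf p')-M(\mathbf p)\ \ge\ (d-8\cdot3192-6\cdot3193)\,\varepsilon^2+O(\varepsilon^3)=5306\,\varepsilon^2+O(\varepsilon^3),$$

which is positive for small $\varepsilon$.

**Step 4: $R\ge0$.** Fix $h$. The path of $gh$ follows that of $g$ up to $X_{g,h}$, which is now negative. Let $u_g$ be the part of $z_g$ produced before this test. Let $v_g$ list the later outcomes, on the path of $gh$, of the tests that miss $H\setminus\{h\}$, up to the last negative one. It is empty if there is no later negative test. Counting also $X_{g,h}$ and the $d-1$ private tests for $H\setminus\{h\}$, we get

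$$\sigma(gh)\ \ge\ |u_g|+|v_g|. \tag{10}$$

Put $\tilde z_g=u_gv_g$ if $v_g$ is nonempty, and $\tilde z_g=z_g$ otherwise. Each $\tilde z_g$ extends $u_g$ and ends in $0$. To see that these words form a prefix code, take $g'\ne g$.

- If $z_{g'}$ does not begin with $u_g$, the paths of $g$ and $g'$ separate before either reaches its mixed test for $h$. So $u_g$ and $u_{g'}$ differ in some position.
- If it does, both paths reach $X_{g,h}=X_{g',h}$, and $u_g=u_{g'}$. Neither item is cleared by this test or an earlier one. Each must be cleared later on the other's path, so $v_g$ and $v_{g'}$ are nonempty and differ in some position.

Call $(g,h)$ a *shortcut* if $v_g$ is empty and $u_g\ne z_g$. By the second case above, $u_g$ is then a proper prefix of exactly one word of (6). Thus $u_g\in\{011,111\}$ and $w_g=4$. By (10), $\sigma(gh)\ge|\tilde z_g|-1$ for a shortcut, and $\sigma(gh)\ge|\tilde z_g|$ otherwise. Applying Lemma 4.1 for each $h$, the first term of (9) is at least $-400$ times the number of shortcuts.

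Now let $g$ have the word $\beta110$, where $\beta\in\{0,1\}$, and let $a$ and $b$ have the words $\beta0$ and $\beta10$. The path of $ab$ agrees with that of $g$ up to the fourth pure test, for the following reasons:

- The first pure test gives $\beta$ on both $a$ and $b$.
- The second contains $b$.
- The third contains $a$, since no other test on the path of $b$ can clear $a$.

If $(g,h)$ is a shortcut, $X_{g,h}$ lies on this common stretch. It contains $a$, since no other test on the path of $gh$ can clear $a$. On the path of $ab$ it is therefore private to no item of $H$, and $d$ private tests for $H$ are still needed after the test $G$. So $\sigma(ab)$ is at least the number of shortcuts involving $g$.

We have $w_aw_b\ge400$, the two choices of $g$ give different pairs $ab$, and every $\sigma(gg')\ge0$. Hence $R\ge0$. □

### 4.2 Bounding the loss

We use the Shannon–Fano search of [1, 2], for which no ratio condition is needed here.

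**Lemma 4.2.** *Let $\varphi(s)=s(\log_2(1/s)+4)$. Then $M(\mathbf p)\le1+\sum_i\varphi(p_i)$ for every prior.*

*Proof.* Fill groups in turn, opening a new group whenever the total probability would exceed $1$. Two consecutive groups have total above $1$, so there are at most $1+2\sum p_i$ groups. By Kraft's inequality, each group has a tree in which item $i$ has depth at most $\log_2(1/p_i)+1$.

Test the group. While the result is positive, descend to the leftmost defective, remove it, and test the group again. This costs one test per group, and at most $\log_2(1/p_i)+2$ for each defective $i$. □

*Proof of Theorem 1.3(b).* By Lemma 1.1(b), there is a doubly stochastic matrix $\Pi$ with $\Pi\mathbf p'\le\mathbf p$. Independently for each $i$, choose $j$ with probability $\Pi_{ij}$ and set $P_i=p'_j$. Averaging the random prior $\mathbf P$ gives exactly the prior $\Pi\mathbf p'$. An algorithm can ignore $\mathbf P$, so with Theorem 1.1,

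$$\mathbb E\,M(\mathbf P)\ \le\ M(\Pi\mathbf p')\ \le\ M(\mathbf p). \tag{11}$$

Take the items of $\mathbf p'$ in decreasing order, and match each $j$ to an unused $i$ with $P_i\ge p'_j$ whenever there is one. The matched items can be classified in at most $M(\mathbf P)$ expected tests. Indeed, lowering probabilities cannot raise $M$, by Theorem 1.1, and missing items can be simulated. We apply Lemma 4.2 to the unmatched items.

Let $n(s)=\#\{j:p'_j\ge s\}$ and $N(s)=\#\{i:P_i\ge s\}$, so that $\mathbb EN(s)=n(s)\le K/s$. Let $m(s)$ count the unmatched $j$ with $p'_j\ge s$. When the last such $j$ was considered, all $N(p'_j)$ eligible partners were already used. Hence

$$m(s)\ \le\ \sup_{s'\ge s}\big[\mathbb EN(s')-N(s')\big].$$

Symmetrising with independent uniform signs $\xi_i$ gives

$$\mathbb E\,m(s)\ \le\ 2\,\mathbb E\sup_{s'\ge s}\sum_i\xi_i\mathbb 1_{\{P_i\ge s'\}}\ \le\ 2\,\mathbb E\sqrt{N(s)}\ \le\ 2\sqrt{K/s}. \tag{12}$$

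For the middle inequality, condition on $\mathbf P$ and sort it. The supremum is at most the maximum of a simple random walk of $N(s)$ steps. By reflection, the mean of this maximum is at most the mean absolute value of the endpoint, and so at most $\sqrt{N(s)}$.

Since $\varphi'(s)=\log_2(1/s)+4-\log_2e>0$ and $m(s)=0$ for $s>\rho$, the unmatched items cost on average at most

$$1+\int_0^\rho\mathbb E\,m(s)\,\varphi'(s)\,ds\ \le\ 1+4\sqrt{K\rho}\,\big(\log_2(1/\rho)+4+\log_2e\big).$$

With (11), this gives the first inequality of (3). The second holds because $\sqrt\rho\,(22+4\log_2(1/\rho))$ is increasing on $(0,1]$. □

**Example 4.1.** *Divide the items into groups in any way, and replace the probabilities in each group by their average on the scale $\psi$. The new prior dominates the old one on that scale, whatever the ratios within the groups. With a single group, any prior $\mathbf p$ is compared with an identical prior $(p^\circ,\dots,p^\circ)$:*

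- *If $p^\circ/(1-p^\circ)=\frac1n\sum r_i$, the identical prior is at least as hard for exact algorithms.*
- *If $1-p^\circ=\prod(1-p_i)^{1/n}$, it is at least as hard for nested algorithms. For $n\ge2$ no smaller $p^\circ$ has this property, as (2) would fail at $t=1$.*
- *If $p^\circ=K/n$ with $K=\sum p_i$, then $M(\mathbf p)\le M(p^\circ,\dots,p^\circ)+1+22\sqrt K$.*

Two cases remain open. The counterexample of Section 4.1 uses probabilities close to $1$, and neither of its priors is identical, so it does not decide whether the error term in the last comparison can be removed. Also, for unrestricted exact algorithms, Theorems 1.1 and 1.2 leave a gap between odds and hazards. The proof of Lemma 3.2 needs an episode for one label to end before the other label is tested. Does dominance of hazards suffice without nesting?

## References

[1] Untitled notes with sections *Stochastic Dominance* and *Huffman Tree Searching* (the source paper).

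[2] T. Kealy, O. Johnson and R. Piechocki, The capacity of non-identical adaptive group testing, arXiv:1409.8653, 2014.

[3] Y. C. Yao and F. K. Hwang, A fundamental monotonicity in group testing, *SIAM J. Discrete Math.* 1, 1988.

[4] F. K. Hwang and S. G. Papastavridis, A monotonicity result for inspecting independent items, *Probab. Engrg. Inform. Sci.* 3, 1989.

[5] M. Doger and S. Ulukus, Group testing with non-identical infection probabilities, arXiv:2108.12418, 2021.

[6] Y. Malinovsky and V. Skorniakov, The optimality of a nested generalized pairwise group testing procedure, arXiv:2506.15797, 2025.

[7] L. J. Gleser, On the distribution of the number of successes in independent trials, *Ann. Probab.* 3, 1975.

[8] G. Pledger and F. Proschan, Comparisons of order statistics and of spacings from heterogeneous distributions, in *Optimizing Methods in Statistics*, Academic Press, 1971.

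[9] M. Xu and N. Balakrishnan, On the convolution of heterogeneous Bernoulli random variables, *J. Appl. Probab.* 48, 2011.

[10] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed., Springer, 2011.

[11] D.-Z. Du and F. K. Hwang, *Combinatorial Group Testing and Its Applications*, 2nd ed., World Scientific, 2000.

[12] M. Sobel and P. A. Groll, Group testing to eliminate efficiently all defectives in a binomial sample, *Bell System Tech. J.* 38, 1959.

[13] T. Berger and R. W. Yeung, Optimum "1"-ended binary prefix codes, *IEEE Trans. Inform. Theory* 36, 1990.
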